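# The Price of a Reliable Training Loss in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-probability guarantees for non-convex federated learning (FL) control the gradient norm of the trained model. They do not imply that training twice gives models of the same quality. We determine the cost of this stronger guarantee up to absolute constants. Let $F$ bound the initial loss, and let $N_0$ be the optimal number of stochastic gradients needed to find one approximate stationary point. Suppose that two executions with a common seed must return approximate stationary points whose losses differ by at most $\gamma$, except with probability $\Lambda$. For every sufficiently small stationarity tolerance, the dimension-free oracle complexity is $\Theta(N_0F/(\gamma\Lambda^2))$. The upper bound uses independent runs of Federated Averaging and a correlated post-optimization phase, and it allows arbitrary client heterogeneity. The lower bound holds for all randomized adaptive algorithms, so no method can share work between the runs. Without a common seed, even a superpolynomial number of runs improves the worst-case probability of agreement by only a constant factor over a single run.

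**Index Terms**

Federated learning, high-probability guarantees, post-optimization, replicability, oracle complexity.

## I. Introduction

In federated learning, a server trains a model $w\in\mathbb R^d$ with the help of $n$ clients that keep their data. Client $i$ has a loss $f_i$, and the objective is

$$f(w)=\frac1n\sum_{i=1}^n f_i(w).\tag{1}$$

The standard method is Federated Averaging (FedAvg) [1]. For non-convex losses, its usual guarantee bounds the expected squared gradient norm at a random iterate. Markov's inequality turns this into a guarantee with failure probability $\Lambda$, at a cost proportional to $\Lambda^{-2}$.

Ramishetty and Hashemi [2] reduced this factor to $\log(1/\Lambda)$ in the leading term. Their method, `FedAvg-PO`, follows the two-phase scheme of Ghadimi and Lan [3]. It runs FedAvg several times and keeps the candidate with the smallest estimated gradient. Their stated aim is a training procedure whose result can be trusted every time, and their main experiment measures how much the final loss varies between repetitions.

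Their theorem does not control that quantity. Two stationary points of a non-convex function can have very different losses, and the noise may decide which one is found. We ask what it costs to make the loss itself reliable.

We use the two-execution formulation of replicability [4]. An algorithm is executed twice on the same instance. The executions share a random *seed* $\omega$, while their oracle noise and any other randomness are independent. The outputs $\widehat w,\widehat w'$ **agree** if

$$\|\nabla f(\widehat w)\|^2\le\varepsilon,\qquad \|\nabla f(\widehat w')\|^2\le\varepsilon,\qquad |f(\widehat w)-f(\widehat w')|\le\gamma.\tag{2}$$

The algorithm is **$(\varepsilon,\gamma,\Lambda)$-reliable** if the outputs agree with probability at least $1-\Lambda$ on every instance. The models themselves need not be close.

### A. Contribution

Let $L$ be the smoothness constant, $\sigma^2$ the variance of the stochastic gradients, and $F$ a bound on the initial loss. One stationary point costs on the order of $N_0=LF\sigma^2/\varepsilon^2$ oracle calls [3], [5]. For all sufficiently small $\varepsilon$, we prove that the dimension-free complexity of $(\varepsilon,\gamma,\Lambda)$-reliable training is

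$$\Theta\left(\frac{F}{\gamma\Lambda^2}\cdot\frac{LF\sigma^2}{\varepsilon^2}\right).$$

No logarithmic factors are hidden. The analysis has three consequences for post-optimization.

- **Independent runs followed by selection are optimal.** Branching from checkpoints, clipping, local steps and adaptive sampling can save only a constant factor.
- **The factor $\Lambda^{-2}$ is unavoidable for the loss,** although post-optimization removes it for the gradient norm.
- **Shared randomness is essential.** Without it, the worst-case probability of agreement is $O(\gamma/F)$, even at the cost of $\exp(\Omega(\sqrt{LF/\varepsilon}))$ runs. One run of FedAvg already achieves this order.

The main contribution is the lower bound. An algorithm might hope to walk once to the place where trajectories separate, and then sample that decision many times at little cost. We construct an instance on which every new sample of the outcome costs a complete training run. On this instance an algorithm can also end only at loss levels that it has sampled.

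### B. Related Work and Significance

**High-probability stationarity.** Besides [2], [3], logarithmic dependence on $1/\Lambda$ is known for gradient norms along the trajectory, under light tails or with clipping [6], [7]. Non-negativity of the losses can replace bounded client dissimilarity [2], [8], [9]. None of these results concerns the variability of the final loss.

**Reproducibility and replicability.** Ahn et al. [10] give tight bounds on the distance between the outputs of two runs in convex optimization. High-probability bounds for the stochastic subgradient method appear in [11], and sensitivity to noise in deep learning is studied in [12]. Exact replication of a vector has a dimension-dependent cost, already for mean estimation [13].

The closest work in spirit is that of Hopkins, Impagliazzo and Ye [14]. They obtain approximate replicability in PAC learning from about $\Lambda^{-2}$ runs of a learner, and prove lower bounds in terms of the VC dimension. For our problem, the nearest lower bounds are $\Omega(N_0)$ for one stationary point [5] and $\Omega(\Lambda^{-2})$ for replicably testing a coin [4]. Neither implies that the two costs multiply, or gives the dependence on $\gamma$.

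**Techniques.** Our selection rule is correlated sampling [15], [16], whose use for stabilizing learners is established [17]. The upper bound is a direct application of it. Lemma 1 adapts the coin argument of [4] and the topological arguments of [18], [19]. Chain functions, random rotations and soft projections come from [20], and revealing a link with small probability comes from [5]. To our knowledge, the new ingredients are the tags that an algorithm cannot remove from its gradients, and their combination with angle doubling to fix the final loss.

## II. Federated Averaging with Correlated Post-Optimization

Algorithm 1, `FedAvg-CPO`, keeps the two phases of `FedAvg-PO` and changes the selection rule. It discards candidates that fail a stationarity test and sorts the others into bins by loss. It then chooses a bin with probability proportional to its population.

Two executions see similar populations. Because the choice is driven by the seed, they usually choose the same bin. As in [2], all clients take part in the second phase.

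---

**Algorithm 1** `FedAvg-CPO`

**Input:** number of runs $S$, rounds $K$, clients per round $r$, step size $\eta$, batch size $T$, odd number of batches $I$.

**Seed:** independent standard exponential variables $X_b$, one for each bin $b$.

**Optimization phase.** Independently for $s=1,\dots,S$:

1. Run $K$ rounds of FedAvg from $w_0=0$. In each round, $r$ clients sampled without replacement take one local step of size $\eta$, and the server averages the results.
2. Let $\widetilde w_s$ be uniform among $w_0,\dots,w_{K-1}$.

**Post-optimization phase.**

3. At each $\widetilde w_s$, form $I$ independent estimates of $(f,\nabla f)$, each averaging $T$ calls to every client. Let $\widehat f_s$ be the median loss and $\widehat g_s$ the median gradient norm.
4. Accept $s$ if $\widehat g_s\le\sqrt\varepsilon/2$ and $-F\le\widehat f_s<9F$. Place it in bin $\lfloor2\widehat f_s/\gamma\rfloor$.
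5. Let $S_b$ be the population of bin $b$. Choose the nonempty bin that minimizes $X_b/S_b$, and return a uniformly random member. If no candidate is accepted, return $w_0$.

---

## III. Complexity Analysis

**Assumption 1 (Smoothness).** *Each $f_i$ has an $L$-Lipschitz gradient.*

**Assumption 2 (Bounded variance).** *A call to client $i$ at $w$ returns unbiased estimates of $\nabla f_i(w)$ and $f_i(w)$, with variances at most $\sigma^2$ and $\sigma_0^2$, where $\sigma,\sigma_0>0$. Each call uses fresh randomness.*

**Assumption 3 (Non-negativity).** *Each $f_i$ is non-negative, and $f(0)\le F$.*

An algorithm with *budget* $N$ makes at most $N$ calls. It may choose clients and points adaptively and return any point. We write $C$ for absolute constants that may change from line to line, and put

$$\kappa=\frac{LF}{\varepsilon},\qquad N_0=\frac{LF\sigma^2}{\varepsilon^2},\qquad \bar\sigma^2=\begin{cases}\sigma^2,&r=n,\\ \sigma^2+4LF,&r<n.\end{cases}$$

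For a sufficiently large absolute constant $C_0$, we assume throughout that

$$\Lambda\le\frac14,\qquad \gamma\le\frac F{C_0},\qquad \kappa\ge C_0\Big[\Big(\frac F\gamma\Big)^4+\log^2\frac1\Lambda\Big],\qquad \frac{\sigma^2}{\varepsilon}\ge C_0+n+\frac{\sigma_0^2}{\gamma^2}.\tag{3}$$

The last two conditions hold for all sufficiently small $\varepsilon$.

**Theorem 1 (Complexity of reliable training).** *Let Assumptions 1–3 and (3) hold.*

*a) Take $K,\eta$ as in Proposition 1, let $I$ be the least odd integer with $I\ge8\ln(64/\Lambda)$, and set*

$$S=\Big\lceil\frac{2200F}{\gamma\Lambda^2}\Big\rceil,\qquad T=\Big\lceil\frac{64\sigma^2}{n\varepsilon}\Big\rceil.$$

*Then `FedAvg-CPO` is $(\varepsilon,\gamma,\Lambda)$-reliable in every dimension, with budget at most*

$$C\,\frac{F}{\gamma\Lambda^2}\cdot\frac{LF\bar\sigma^2}{\varepsilon^2}.$$

*This is $O(N_0F/(\gamma\Lambda^2))$ for $r=n$, and for every $r$ if $LF\le\sigma^2$.*

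*b) In a dimension polynomial in $N_0$, $1/\Lambda$ and $1+F/\sigma_0$, every $(\varepsilon,\gamma,\Lambda)$-reliable algorithm has budget*

$$N\ge\frac1C\cdot\frac{F}{\gamma\Lambda^2}\,N_0.$$

*This holds even when all clients are identical.*

*c) For every algorithm that uses no shared seed and has budget $N\le N_0e^{\sqrt\kappa/C_0}$, there is an instance on which the outputs agree with probability at most $C\gamma/F$. A single run of FedAvg with budget $CN_0$ achieves agreement with probability at least $\gamma/(36F)$ on every instance.*

Parts b) and c) reduce to a statistical problem. A **sampler of size $S$** on $[k]$ is a randomized procedure of the following form. It picks a bounded random integer $W$ with $\mathbb EW\le S$ and receives $W$ independent draws from an unknown law $\mu$ on $[k]$. It then outputs either one of these draws or a failure symbol $\perp$. We write $\phi_c(\mu)$ for the probability that it outputs $c$. This is a polynomial in $\mu$, and it vanishes when $\mu_c=0$.

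*Proof.* For part a), call a candidate *misjudged* if

$$\big|\widehat g_s-\|\nabla f(\widetilde w_s)\|\big|>\sqrt\varepsilon/4\quad\text{or}\quad|\widehat f_s-f(\widetilde w_s)|>\gamma/4.$$

By (3), one batch estimates the gradient and the loss with variances at most $\varepsilon/64$ and $\gamma^2/64$. It therefore misses each tolerance with probability at most $1/4$. By Hoeffding's inequality, a candidate is misjudged with probability at most $2e^{-I/8}\le\Lambda/32$. Proposition 1 then shows that each candidate is accepted with probability at least $1/3$.

Let $S'$ be the number of accepted candidates. Given $S'\ge1$, they are independent draws from the law of a candidate conditioned on acceptance. Bin $b$ is chosen with probability $S_b/S'$, so the output is uniform among them. It is therefore misjudged with probability at most $3\Lambda/32$.

Let $P,P'$ be the empirical bin distributions of the two executions. Both choose $b$ whenever

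$$\frac{X_b}{\min(P_b,P'_b)}<\frac{X_{b'}}{\max(P_{b'},P'_{b'})}\quad\text{for all }b'\ne b.$$

Hence they choose the same bin with probability at least

$$\frac{\sum_b\min(P_b,P'_b)}{\sum_b\max(P_b,P'_b)}\ge1-\|P-P'\|_1.$$

There are at most $22F/\gamma$ bins. By Cauchy–Schwarz, given $S'\ge1$, the expected $\ell_1$ distance from $P$ to the bin law of an accepted candidate is at most $\sqrt{22F/(\gamma S')}$. Since $S'$ is binomial,

$$\mathbb E[1/S';\,S'\ge1]\le2\,\mathbb E[1/(S'+1)]\le6/S.$$

Two outputs that lie in the same bin and are not misjudged satisfy (2). The failure probability is thus at most

$$2(2/3)^S+\frac{3\Lambda}{16}+2\sqrt{\frac{132F}{\gamma S}}\le\Lambda.$$

The budget is $S(rK+nTI)$, and (3) gives $nTI\le CN_0$. This proves a).

For part b), we may assume $N\le N_0F/(\gamma\Lambda^2)$. By (3), Proposition 2 applies with $\zeta=\Lambda$. It gives samplers $\phi^\omega$ of size $CN/N_0$ on $k\ge F/(736\gamma)$ symbols. Reliability implies

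$$\mathbb E_\omega\sum_c\phi^\omega_c(\mu)^2\ge1-2\Lambda\quad\text{for every }\mu.$$

Lemma 1(i) gives $CN/N_0\ge k/(144\Lambda)^2$, which proves b).

For part c), apply Proposition 2 with $\zeta=1/k$. There is no seed, so there is only one sampler. For the law $\mu$ of Lemma 1(ii), the probability of agreement is at most $2/k$.

Finally, take $r=n$ and cover $[0,8F]$ by at most $9F/\gamma$ disjoint intervals of length $\gamma$. By Proposition 1, one run is stationary with loss in one of these intervals with probability at least $1/2$. By Cauchy–Schwarz, two independent runs agree with probability at least $\gamma/(36F)$. ∎

**Lemma 1 (Samplers).** *Let $k$ be even.*

*(i) Suppose that samplers $\phi^\omega$ of size $S$ satisfy $\mathbb E_\omega\sum_c\phi_c^\omega(\mu)^2\ge1-2\Lambda$ for every $\mu$, where $\Lambda\le1/4$. Then $S\ge k/(144\Lambda)^2$.*

*(ii) For every sampler there is a law $\mu$ with $\sum_c\phi_c(\mu)^2\le1/k$.*

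*Proof.* For (i), let $\vartheta\in[0,\pi/2]^{k/2}$ and set

$$\mu_{2i-1}=\frac2k\sin^2\vartheta_i,\qquad\mu_{2i}=\frac2k\cos^2\vartheta_i.$$

Fix $\omega$. For interior $\vartheta$, the score of one draw with respect to $\vartheta_i$ has mean zero and variance $8/k$. The score of all $W$ draws therefore has variance at most $8S/k$. The derivative $\partial_i\phi_c$ is the covariance of this score with the indicator of output $c$, so

$$|\partial_i\phi_c|\le\sqrt{8S/k}\,\sqrt{\phi_c(1-\phi_c)}.$$

Let $\Phi(x)=\int_0^x\sqrt{s(1-s)}\,ds$, which is at least $x^2/8$ on $[0,1]$. For $i=\lceil c/2\rceil$, the function $\phi_c$ vanishes at one endpoint of the range of $\vartheta_i$. Integrating $\partial_i\Phi(\phi_c)$ from that endpoint gives

$$\frac{\phi_c(\vartheta)^2}{8}\le\sqrt{\frac{8S}k}\int_0^{\pi/2}\phi_c(1-\phi_c)\,d\vartheta_i.$$

Sum over $c$, and average over $\omega$ and uniform $\vartheta$. Since $\sum_c\phi_c\le1$,

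$$\frac12\le\mathbb E\sum_c\phi_c^2\le36\sqrt{\frac Sk}\Big(1-\mathbb E\sum_c\phi_c^2\Big)\le72\Lambda\sqrt{\frac Sk}.$$

For (ii), let $u_c(\mu)=(1/k-\phi_c(\mu))_+$ and $u=\sum_cu_c$. By Brouwer's theorem, the map $\mu_c\mapsto(\mu_c+u_c)/(1+u)$ has a fixed point in the simplex. At this point $u_c=u\mu_c$.

If $u=0$, every $\phi_c$ equals $1/k$. If $u>0$, then $\phi_c<1/k$ when $\mu_c>0$, and $\phi_c=0$ when $\mu_c=0$. In both cases $\sum_c\phi_c^2\le1/k$. ∎

**Proposition 1 (One run).** *Let*

$$K=\Big\lceil\frac{2^{15}LF\bar\sigma^2}{r\varepsilon^2}\Big\rceil,\qquad\eta=\sqrt{\frac{2rF}{KL\bar\sigma^2}}.$$

*With probability at least $1/2$, a candidate satisfies $\|\nabla f(\widetilde w)\|^2\le\varepsilon/16$ and $f(\widetilde w)\le8F$.*

*Proof.* As in [2], [8], smoothness and non-negativity give $\|\nabla f_i\|^2\le2Lf_i$. The averaged gradient in round $t$ thus has conditional variance at most $(\sigma^2+2Lf(w_t))/r$, and at most $\sigma^2/r$ if $r=n$. Since $r\le\sigma^2/\varepsilon$, we have $\eta\le1/L$.

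As long as $\mathbb Ef(w_t)\le2F$, smoothness gives

$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\frac\eta2\mathbb E\|\nabla f(w_t)\|^2+\frac FK.$$

By induction, $\mathbb Ef(w_t)\le F+tF/K\le2F$ for all $t\le K$. Summing over $t$ gives $\mathbb E\|\nabla f(\widetilde w)\|^2\le4F/(\eta K)\le\varepsilon/64$. Apply Markov's inequality to both quantities. ∎

**Proposition 2 (Every algorithm is a sampler).** *There is an absolute constant $C_1$, independent of $C_0$, with the following property. Let $k$ be the largest even integer not exceeding $F/(368\gamma)$. Consider an algorithm with budget $N$, and let $\zeta\in(0,1)$ satisfy $N/(\zeta N_0)\le e^{\sqrt\kappa/C_1}$.*

*Then there are samplers $\phi^\omega$ on $[k]$, of size $CN/N_0$, such that for every law $\mu$ some instance with identical clients satisfies*

$$\operatorname{Prob}\{\text{the outputs agree}\}\le\mathbb E_\omega\sum_c\phi_c^\omega(\mu)^2+\zeta.\tag{4}$$

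*The dimension is polynomial in $N$, $N_0$, $1/\zeta$ and $1+F/\sigma_0$.*

*Proof.* The objective is a long initial chain followed by $k$ stages. The oracle attaches a small *tag* to its gradients, and carrying one tag through the initial chain costs about $N_0$ calls. Each tag has a hidden *exit*, which is a stage where the oracle slightly deflects the trajectory. That stage amplifies the deflection until progress stops. The loss records where this happened.

We work in normalized units until Step 6. The parameters are $p\in(0,1]$ and integers $M\ge100k^2$ and $2\le Q\le M$. Put

$$D=M^2/k,\qquad\alpha=\pi2^{-Q},\qquad q=p\alpha^2,$$

and assume $8Nq\le\zeta$.

**Step 1: The landscape.** Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $y\in\mathbb C=\mathbb R^2$, define the gate

$$\psi(y)=\theta(|y|)\,\theta(2\operatorname{Re}y/|y|),\qquad\psi(0)=0.$$

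It equals $\theta(y)$ for real $y$ and $\theta(|y|)$ when $|\arg y|\le\pi/3$. It vanishes on a neighborhood of $\{\operatorname{Re}y\le0\}$. Define

$$b(s)=\begin{cases}21-s^2/2,&0\le s\le6,\\3(7-s)_+^2,&s\ge6,\end{cases}$$

and define $\chi,\Gamma$ by $\chi(0)=\Gamma(0)=0$ and

$$\chi'(s)=\min\{(s-3)_+,1\},\qquad\Gamma'(x)=\min\{|x|,\,1,\,(M+1-x)_+\}.$$

There are two kinds of link:

$$A(y,z)=-\psi(y)\,b\big(\big|z-2y^2/|y|^2\big|\big)+\chi(|z|),$$

$$B(y,x)=-\psi(y)(4+2\arctan x)-\Gamma(x).$$

The first term of $A$ is zero at $y=0$. It pulls $z$ toward a point whose angle is twice that of $y$.

The variables $y_1,\dots,y_J$, where $J=M^2+k(Q+1)$, are called *levels*. Set $y_0=1$. The first $M^2$ levels are real. With $j_c=M^2+(c-1)(Q+1)$, *stage* $c\in[k]$ consists of the complex levels $j_c+1,\dots,j_c+Q$ and the real *switch* $x_c=y_{j_c+Q+1}$. Let

$$H(y)=\sum_{j\text{ not a switch}}A(y_{j-1},y_j)+\sum_{j\text{ a switch}}B(y_{j-1},y_j)-D\sum_{c=1}^k\theta\Big(1-\sum_{i\le c}(1-x_i/M)_+^2\Big).\tag{5}$$

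The *exit direction* of the complex level $j=j_c+i$ is $o_j=\exp(\mathrm i\,2^{i-1}\alpha)$. The last exit direction of each stage is purely imaginary.

Let $H_c$ be $H$ with the first link of stage $c$ replaced by $A(y_{j_c},e^{-\mathrm i\alpha}y_{j_c+1})$. This moves the target of that link by at most $2\alpha$, so

$$\|\nabla H_c-\nabla H\|\le C\alpha.\tag{6}$$

Lemmas 2 and 3 below give the properties of these functions. In particular, $\|\nabla H\|\le G$ for some $G=CM^3$.

**Step 2: The objective.** Let $m=\lceil4N^2/\zeta\rceil$. Give each level its own copy of $\mathbb R^m$, with standard basis $(e_{j,a})_{a\in[m]}$. Identify the real axis of level $j$ with the direction $e_j=m^{-1/2}\sum_ae_{j,a}$. A complex level keeps its imaginary axis as one more orthogonal coordinate.

Call the resulting Euclidean space $\mathcal E$, and let $d_0$ be its dimension. Extend $H$ and $H_c$ to $\mathcal E$ by orthogonal projection onto the original variables. With $\tau=\alpha^2/G$, define the *tagged vectors*

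$$t_{j,a}=e_j+\tau e_{j,a}.$$

At each level they are the columns of the positive definite matrix $\tau\,\mathrm{Id}+\sqrt m\,e_je_j^\top$. Together with the $o_j$, they form a basis $\mathcal B$ of $\mathcal E$. Its coordinate functionals have norm at most $C/(\tau\alpha)$.

Let $R=64(G+1)^2$. Take a radial $1$-Lipschitz map $\rho:\mathbb R^d\to\mathbb R^d$ that is the identity on the ball of radius $R$, has norm at most $2R$, and has a $(C/R)$-Lipschitz Jacobian. For a linear isometry $U:\mathcal E\to\mathbb R^d$, every client has the loss

$$f_U(w)=23M^2+H(U^\top\rho(w))+\tfrac12(\|w\|-R/2)_+^2.\tag{7}$$

By Lemmas 2 and 4, $f_U$ is non-negative, $f_U(0)\le23M^2$, and both $H$ and $f_U$ are $L_0$-smooth for an absolute constant $L_0$.

**Step 3: The oracle.** The oracle depends on a *table* $(c(a))_{a\in[m]}\in[k]^m$ of exits. Its *raw answer* at $v\in\mathcal E$ is computed as follows.

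1. Replace each $\mathcal B$-coordinate $s$ of $v$ by $\delta\lfloor s/\delta+u\rfloor$, with independent uniform $u\in[0,1)$ and a small mesh $\delta$. Call the result $\widetilde v$. Zero coordinates remain zero.
2. Let $h$ be the highest level at which $\widetilde v$ has a nonzero tagged coordinate, and let $a$ be the least tag present there. If there is none, set $h=0$ and draw $a$ uniformly from $[m]$.
3. If $h<M^2$, let $g=\nabla H(\widetilde v)$. Otherwise *read* the exit $c(a)$ and let $g=\nabla H_{c(a)}(\widetilde v)$.
4. Write $g=\sum_jg_je_j+\sum_jg'_jo_j$. Draw $\beta\sim\text{Bernoulli}(p)$. If $h<M^2$, multiply $g_{h+1}$ by $\beta/p$.
5. Return the vector $\sum_jg_jt_{j,a}+\sum_jg'_jo_j$ and the value $H(\widetilde v)$.

Rounding moves $v$ by at most $2d_0\delta$, which we take to be at most $\alpha$. Before the multiplication in item 4, the coefficients satisfy $\|(g_j)\|\le\|g\|/\sin\alpha$. Replacing each $e_j$ by $t_{j,a}$ thus changes that vector by at most $C\alpha$. With (6), the raw vector is

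$$\nabla H(v)+\mathbf 1\{h<M^2\}(\beta/p-1)\,g_{h+1}t_{h+1,a}+\text{(an error of norm at most }C\alpha).$$

Here $|g_{h+1}|\le2$ by Lemma 3. The raw vector therefore has bias at most $C\alpha$ and variance at most $C/p$.

To remove the bias, the oracle makes a *correction* with probability $q$, independently of everything else. A correction subtracts $1/q$ times the bias from both the vector and the value. The answer is now unbiased. The vector has variance at most $C/p+C\alpha^2/q\le C_2/p$ for an absolute constant $C_2$. The value has variance at most $2(2Gd_0\delta)^2/q$.

At a point $w$, the client evaluates this oracle at $v=U^\top\rho(w)$ and applies the chain rule to (7). This preserves unbiasedness and does not increase the variances.

**Step 4: Ideal executions.** An *ideal execution* keeps a height $h_a$ for each tag, initially zero, and the set $\mathcal C$ of exits read so far. These define

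$$V=\operatorname{span}\big(\{t_{j,a}:j\le h_a\}\cup\{o_j:j\text{ belongs to a stage in }\mathcal C\}\big).$$

The ideal execution answers each query with the raw answer at the orthogonal projection $P_Vv$, and makes no corrections. If the answer has a nonzero $t_{h+1,a}$-coordinate, it raises $h_a$ to $\max\{h_a,h+1\}$.

Since $\widetilde v\in V$, we always have $h\le h_a$. Lemma 3 and induction give three facts.

- **(F1)** Each answer lies in the updated space $V$. Indeed, $g_j=0$ for $j\ge h+2$, and $g'_j=0$ in every stage outside $\mathcal C$.
- **(F2)** Always $h_a\le j_{c(a)}$, because $g_{h+1}=0$ when $h=j_{c(a)}$. In particular, $x_k=0$ on $V$.
- **(F3)** Exits are read for at most $W=\lfloor M^{-2}\sum_{t=1}^N\beta_t\rfloor$ distinct tags. Such a tag has height at least $M^2$, and each of its first $M^2$ increases needs a separate call with $\beta_t=1$.

For the final output $\widehat w$, let $\widehat v=P_VU^\top\rho(\widehat w)$. If $\|\nabla H(\widehat v)\|<1$, define the *label* $Z$ as the first $c$ with $x_c<1$ at $\widehat v$. It exists by (F2). Otherwise set $Z=\perp$.

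By Lemma 2(ii), stage $Z$ has a non-real level at $\widehat v$. Stages outside $\mathcal C$ are real on $V$. Hence

$$Z\in\mathcal C\cup\{\perp\}.\tag{8}$$

We now choose $U$. Take $\nu\le1/(4L_0+4G)$ so small that any two points within distance $\nu$ are rounded differently with probability at most $\zeta/(8N)$, when the same uniform variables are used. This is possible because that probability is at most $Cd_0\nu/(\tau\alpha\delta)$. Call an ideal execution *contained* if $\|v-P_Vv\|\le\nu$ at every query and at the output.

Let $U$ be uniformly random, and fix the table and all other randomness. The projection $P_VU^\top\rho(w)$ depends on $U$ only through the restriction $U|_V$. It determines the raw answer and the next space $V$. By (F1), what the algorithm receives depends only on the restriction of $U$ to that next space.

Consequently, given the history and the current $U|_V$, the restriction $U|_{V^\perp}$ is a uniform isometry into $(UV)^\perp$. A uniform unit vector in $\mathbb R^{d'}$ has inner product larger than $s$ in absolute value with a fixed unit vector with probability at most $2e^{-d's^2/2}$. Applying this to an orthonormal basis of $V^\perp$, the execution fails to be contained with probability at most

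$$2(N+1)d_0\exp\Big(-\frac{(d-d_0)\nu^2}{8R^2d_0}\Big).$$

Choose $d$ so that this is at most $\zeta/(8k^m)$. Sum over the $k^m$ tables and average over the other randomness. We obtain a single $U$ such that, for every table, an ideal execution is contained with probability at least $1-\zeta/8$. Fix this $U$.

**Step 5: The samplers.** Couple each of two real executions with an ideal one by giving them the same randomness. Each of the following events has probability at most $\zeta/4$:

- one of the ideal executions is not contained;
- at some ideal query with $\|v-P_Vv\|\le\nu$, the two points are rounded differently;
- some correction occurs.

Outside these events, the real and ideal executions coincide. Suppose in addition that both outputs have $\|\nabla f_U\|\le1/4$ and that their losses differ by at most $D/4$. By Lemma 4 and the choice of $\nu$, both labels lie in $[k]$, and

$$|H(\widehat v)-H(\widehat v')|\le D/4+1<D/2.$$

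By Lemma 2(ii), the labels are equal.

Now draw the entries of the table independently from $\mu$. Let each execution draw in advance the $N$ uniform tags that item 2 may require. An ideal execution reads only the exits of tags on its own list. The two lists are disjoint except with probability $N^2/m\le\zeta/4$. Given disjoint lists, the joint law of the labels does not change if the two executions use independent tables. With independent tables, the labels are independent and identically distributed given $\omega$.

In the order in which their tags are first read, the exits are independent draws from $\mu$. By (F3) and (8), an ideal execution with seed $\omega$ is therefore a sampler $\phi^\omega$ of size $Np/M^2$. This proves the normalized form of (4) on average over the table, and hence for some table.

**Step 6: Units.** Set

$$f(w)=\frac{16L_0\varepsilon}{L}\,f_U\Big(\frac{Lw}{4L_0\sqrt\varepsilon}\Big),\qquad M=\Big\lfloor\sqrt{\frac{\kappa}{368L_0}}\Big\rfloor,\qquad p=\frac{16C_2\varepsilon}{\sigma^2}.$$

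Then $f$ is $L$-smooth, $f(0)\le F$, and the gradient variance is at most $\sigma^2$. Choose $\delta$ small enough that the loss variance is at most $\sigma_0^2$. Condition (3) gives $p\le1$ and $M\ge100k^2$.

The inequality $\|\nabla f\|^2\le\varepsilon$ corresponds to $\|\nabla f_U\|\le1/4$. Since $M^2\ge\kappa/(1472L_0)$, a normalized loss difference of $D/4$ corresponds to at least $F/(368k)\ge\gamma$. Thus (2) implies the event considered in Step 5. The size of the samplers is $Np/M^2\le CN/N_0$.

Let $Q\ge2$ be the least integer with $8Np\alpha^2\le\zeta$. Then

$$Q\le C+\log_2M+\frac{\sqrt\kappa}{C_1}\le M,$$

provided that $C_1$, and then $C_0$, are large enough. Finally, $m$, $R$, $1/\alpha$, $1/\tau$, $1/\delta$, $1/\nu$ and $d$ can all be taken polynomial in the stated parameters. ∎

**Lemma 2 (Stationary points of $H$).**

*(i) $H$ is $C$-smooth, $H\ge-23M^2$ and $H(0)\le0$. For some $G=CM^3$, we have $\|\nabla H(y)\|\le G$ and $\langle\nabla H(y),y\rangle\ge-G$ for all $y$.*

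*(ii) Suppose that $\|\nabla H(y)\|<1$, and that $c\in[k]$ is the first index with $x_c<1$. Then some level of stage $c$ is not real, and*

$$|H(y)+21M^2+(c-1)D|\le D/4.$$

*Proof.* For (i), the links have gradients that are bounded and Lipschitz with absolute constants. This holds because $\psi$ vanishes for $|y|\le1/2$, while $\psi$ and $y^2/|y|^2$ have bounded derivatives elsewhere. Each level occurs in at most two links, so the sum of the links is $C$-smooth.

The function $\Sigma_c=\sum_{i\le c}(1-x_i/M)_+^2$ is $(2/M^2)$-smooth, and $\|\nabla\Sigma_c\|=2\sqrt{\Sigma_c}/M$. Also, $\theta(1-\Sigma_c)=0$ when $\Sigma_c\ge1/2$. Hence $\theta(1-\Sigma_c)$ is $(C/M^2)$-smooth, with gradient norm at most $C/M$. Since $Dk=M^2$ and $J\le2M^2$, the function $H$ is $C$-smooth and $\|\nabla H\|\le CM$.

Next consider $\langle\nabla H(y),y\rangle$. Each link contributes at least $-CM$: the gate and the target are constant along rays for $|y|\ge1$, the $b$-term vanishes for $|z|\ge9$, $\chi'\ge0$, $x/(1+x^2)$ is bounded, and $x\Gamma'(x)\le M+1$. The last term of (5) has non-positive partial derivatives, which vanish when $x_i\ge M$. It therefore contributes at least $-CM^2\sqrt k$.

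Finally, $A\ge-21$ and $B\ge-M-8$, so

$$H\ge-21M^2-k(21Q+M+8)-M^2\ge-23M^2.$$

Also $H(0)=-b(2)<0$.

For (ii), we make three observations.

First, let level $j$ not be a switch, and suppose that $y_{j-1}\ge1$ and $y_j=s$ are real. The derivative of $H$ in $s$ has three parts.

- The $b$-term of link $j$ is zero or has the sign of $s-2$. It equals $s-2$ when $|s-2|\le6$.
- The $\chi$-term is zero for $|s|\le3$ and otherwise has the sign of $s-2$. Its magnitude is $1$ when $|s-2|>6$.
- The next link contributes a non-positive amount, which is zero for $s\ge1$.

These parts do not cancel, so the derivative has magnitude at least $\min\{1,|s-2|\}$. Hence $s\in(1,3)$, and the derivative equals $s-2$.

Second, at a switch $x=y_j$,

$$-\partial_xH\ge\Gamma'(x)+\frac{2\psi(y_{j-1})}{1+x^2}.$$

Thus $|x|<1$ or $x>M$. If $\psi(y_{j-1})=1$, then $x>M$.

Third, every complex level has $|y_j|\le9$. Otherwise the radial derivative at that level would equal $\chi'(|y_j|)=1$.

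By the first observation, the first $M^2$ levels lie in $(1,3)$, and their links sum to a value in $[-21M^2,-21M^2+1/2]$. By the other two, the links of the stages sum to at most $23kM$ in absolute value. The last term of (5) equals $-(c-1)D$, because $x_i>M$ for $i<c$ and $(1-x_c/M)^2>1/2$. Since $24kM\le D/4$, the estimate follows.

The level preceding stage $c$ is real and at least $1$. If the whole stage were real, the first observation would put all its complex levels in $(1,3)$. The second would then give $x_c>M$, a contradiction. ∎

**Lemma 3 (Directions of the gradient).** *Suppose that, at $y$, every real level above $h$ is zero and every complex level $j>h$ lies in $\mathbb Ro_j$. Write the gradient of $H$, or of some $H_c$, as $\sum_jg_je_j+\sum_jg'_jo_j$. Then:*

*(i) $g_j=0$ for $j\ge h+2$. For $H_c$ with $h=j_c$, also $g_{h+1}=0$.*

*(ii) If $h<M^2$, then $|g_{h+1}|\le2$.*

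*(iii) If stage $c'$ is real at $y$, then $g'_j=0$ on that stage, for $H$ and for every $H_c$ with $c\ne c'$.*

*Proof.* Let $j\ge h+2$. If level $j$ is real, it is zero, and its predecessor is zero or purely imaginary. Both gates vanish near these values. Also $\chi'(0)=\Gamma'(0)=0$, and the last term of (5) has zero derivative in a switch that equals zero. Hence $g_j=0$.

Now let level $j$ be complex. Its incoming link either has a closed gate or has target $2o_j$. In both cases, the gradient of that link in $y_j$ lies in $\mathbb Ro_j$. The same is true for $j=j_c+1$ in $H_c$.

For the outgoing link, there are two cases. If $\operatorname{Re}y_j\le0$, its gate vanishes near $y_j$. This covers the last complex level of each stage. Otherwise $y_j$ is a positive multiple of $o_j$, with angle at most $\pi/4$, and $y_{j+1}\in\mathbb Ro_j^2$. The outgoing link is then a locally even function of the angle between $y_j$ and $o_j$, so its angular derivative vanishes. This proves (i).

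For (ii), level $h+1$ is real and zero, so $g_{h+1}=-2\psi(y_h)$. For (iii), the function is invariant under complex conjugation of stage $c'$. Its gradient on that stage is therefore real. ∎

**Lemma 4 (Confinement).** *The function $f_U$ is $C$-smooth. If $\|\nabla f_U(w)\|\le1/4$ and $v=U^\top\rho(w)$, then*

$$\|\nabla H(v)\|\le\tfrac12,\qquad|f_U(w)-23M^2-H(v)|\le\tfrac1{16}.$$

*Proof.* The second term of (7) is $(C+CG/R)$-smooth, and the third is $1$-smooth.

Let $\lambda=(\|w\|-R/2)_+$. The gradient of the second term has norm at most $G$, so $\lambda\le G+1$. Hence $\|w\|<R$, and

$$\nabla f_U(w)=U\nabla H(v)+\lambda w/\|w\|,$$

where the last term is zero unless $\|w\|>R/2$. By Lemma 2(i),

$$\frac1{16}\ge\|\nabla H(v)\|^2+\lambda^2-\frac{4(G+1)G}{R}\ge\|\nabla H(v)\|^2+\lambda^2-\frac1{16}.$$

Both claims follow. ∎

## IV. Relation to the Empirical Evidence

We report no new experiments. In Table I of [2], the standard deviation of the training loss on MNIST falls from $0.0157$ to $0.0062$ as the number of runs grows from one to four.

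Theorem 1c) shows that Assumptions 1–3 cannot guarantee that this trend continues. It applies to independent repetitions under any selection rule, including the smallest-gradient and smallest-loss rules of [2]. Concentration beyond a constant-factor gain must come from further structure in the problem or from shared randomness. With a shared seed, parts a) and b) give the number of runs that is necessary and sufficient in the worst case.

## V. Conclusion

Making the loss of a stationary model repeatable to within $\gamma$, with confidence $1-\Lambda$, costs as much as $\Theta(F/(\gamma\Lambda^2))$ complete training runs. Independent runs with correlated post-optimization attain this cost, and no adaptive method does better.

The result has three limits. It is proved in the regime (3), and we do not determine the cost for finer loss tolerances. The hard oracle is discontinuous in the query point, as the bounded-variance model of [5] permits, so the lower bound does not cover the smaller class in which every sampled loss is smooth. Finally, we control only the average loss. The cost of making every client's loss reliable at once remains open.
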